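# Marginals of Polylogarithmic Order Give Nearly Exact Bounds for Normal and Well-Conditioned Logconcave Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint on $r$ inequalities is often replaced by bounds computed from the distributions of at most $m$ of the random variables at a time. We estimate how large $m$ must be. For every normal distribution, the full marginal distributions of order $m=O(\log^6 r\,\log^4(r/\varepsilon))$ determine the probability of violation within relative error $\varepsilon$, whatever the covariance matrix and the reliability level. With an additional factor $\kappa^2$ in $m$, the same holds for affine images of densities $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$. For these distributions, absolute error $\varepsilon$ is attained at such an order by a multivariate binomial moment problem on a sufficiently fine grid, and by closed form bounds that extend those of Hunter and of Gallot and Kounias.

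## 1 Introduction

We consider the probabilistic constrained stochastic programming problem

$$\begin{gathered}\min c^Tx\\ \text{subject to}\\ P(Tx\ge\xi)\ge p,\quad Ax=b,\quad x\ge0,\end{gathered}\tag{1.1}$$

where $\xi$ has $r\ge2$ components and $0<p<1$. The model goes back to Charnes, Cooper and Symonds (1958), Miller and Wagner (1965) and Prékopa (1970). If $\xi$ has a logconcave distribution, then its distribution function $F$ is logconcave and the problem is convex. The evaluation of $F$, however, is an $r$-dimensional integration.

Prékopa (1998) proposed to replace $F$ by linear programming bounds that use only distribution functions of at most $m$ variables. He observed that the lower and upper bounds are often close for small $m$, but gave no estimate of their distance. Any such estimate must use the distribution of $\xi$, because for arbitrary events $m$ has to be of order at least $\sqrt r$ (Linial and Nisan (1990)).

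We work with the following class. Let $\kappa\ge1$. A random vector $X$ in a Euclidean space is called *$\kappa$-regular* if $\mathbb EX=0$ and $X$ has a density $e^{-V}$, where $V$ is twice continuously differentiable and

$$I\preceq\nabla^2V\preceq\kappa I.$$

We write $\xi\in\mathcal L(\kappa)$ if

$$\xi_i=\mathbb E\xi_i+a_i^TX,\qquad i=1,\ldots,r,\tag{1.2}$$

with a $\kappa$-regular $X$ of any dimension and arbitrary vectors $a_i$. Thus $\mathcal L(1)$ consists of all normal vectors, including the singular ones. The number $\kappa$ places no restriction on the correlations of $\xi$.

Our main result is Theorem 5.2. Let $\xi\in\mathcal L(\kappa)$ and $0<\varepsilon\le1/2$, and let $\eta$ be any random vector with the same marginal distributions as $\xi$ up to order

$$m\ge C\kappa^2\log^6r\,\log^4(r/\varepsilon).$$

Then for every $z$,

$$|P(\eta\le z)-F(z)|\le\varepsilon\,(1-F(z)).\tag{1.3}$$

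Here and below, $C$ designates an absolute constant that may change between occurrences. The constants we obtain are too large for numerical use; the result concerns the order of growth.

Bounds based on overlapping marginals were studied by Rüschendorf (1991) and by Doan, Li and Natarajan (2015), mainly for decomposable systems of marginals. Naiman and Wynn (1997) obtained exact inclusion-exclusion formulas for polyhedra. Their order is the dimension of the underlying space, which may be as large as $r$.

The closest results concern power moments, whose values up to degree $m$ are determined by the marginals of order $m$. For the normal distribution and a fixed error, Klivans, Stavropoulos and Vasilyan (2026) showed that degree $\tilde O(r^3)$ suffices for polyhedra with $r$ facets. Diakonikolas and Kane (2026) proved that degree $\tilde O(k^2/\varepsilon^2)$ suffices for one polynomial inequality of degree $k$. By replacing a maximum with a sum of high powers, one can derive from their theorem an order that is polylogarithmic in $r$ and polynomial in $1/\varepsilon$.

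Power moments cannot give a better type of dependence on $\varepsilon$, since already for $r=1$ they require degree of order $\varepsilon^{-2}$. This matters in (1.1), where the error must be small compared with $1-p$. In (1.3) the required order is polylogarithmic in $1/\varepsilon$ and does not depend on $p$ at all.

Section 2 describes the bounds. Section 3 shows that a polyhedron whose individual inequalities are likely to hold has little of its probability near its boundary. Section 4 uses this in a recursion that alternates conditioning with the removal of boundary layers. Section 5 derives the accuracy of the bounds, and Section 6 applies it to problem (1.1).

## 2 Bounding Schemes

Let $\mathcal M_m$ be the set of random vectors $\eta$ such that $\eta_I=(\eta_i,\,i\in I)$ and $\xi_I$ have the same distribution whenever $|I|\le m$. The sharp bounds of order $m$ are

$$\underline F_m(z)=\inf_{\eta\in\mathcal M_m}P(\eta\le z),\qquad \overline F_m(z)=\sup_{\eta\in\mathcal M_m}P(\eta\le z).\tag{2.1}$$

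To obtain a finite problem, choose a positive integer $N$ and let $\Gamma=\{l/N:\ l\in\mathbb Z,\ |l|\le N^2\}$. For given $z$, let $\nu_i$ be the number of points of $\Gamma\cup\{z_i\}$ that are smaller than $\xi_i$. The indicator of the event $\xi\le z$ is a function $f_\nu$ of $\nu=(\nu_1,\ldots,\nu_r)$. With $l$ and $\alpha$ running over the integer vectors whose $i$th entry is between $0$ and $|\Gamma\cup\{z_i\}|$, we form the problems

$$\begin{gathered}\min\ (\max)\ \sum_l f_lv_l\\ \text{subject to}\\ \sum_l\binom{l_1}{\alpha_1}\cdots\binom{l_r}{\alpha_r}v_l=\mathbb E\Big[\binom{\nu_1}{\alpha_1}\cdots\binom{\nu_r}{\alpha_r}\Big]\\ \text{for all }\alpha\text{ with at most }k\text{ nonzero entries},\qquad v\ge0.\end{gathered}\tag{2.2}$$

This is a multivariate binomial moment problem of the kind described in Prékopa (1998), with a different range for $\alpha$. Its constraints prescribe exactly the marginals of $\nu$ up to order $k$. If $\Gamma$ is omitted, it becomes the Boolean scheme of Hailperin (1965). It uses the same $k$-variate distribution functions as that scheme, evaluated at more points.

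Next we give bounds in closed form. The points of $\Gamma$ divide the line into intervals, each containing its right endpoint if that is finite. We call these *cells*. An *$m$-box* is an event that prescribes the cells of at most $m$ components of $\xi$. Put

$$A_j=\{\xi_j>z_j\}\ \ (j\le r),\qquad A_{r+1}=\Omega,\qquad O_j=\{\xi_i\le z_i\text{ for all }i<j\}.$$

Let $\mathcal R_j$ be the family of events $A_i\cap R$, where $i<j$ and $R$ is an $m$-box. Define

$$u_j=\big(P(A_j\cap R)\big)_{R\in\mathcal R_j},\qquad M_j=\big(P(A_j\cap R\cap R')\big)_{R,R'\in\mathcal R_j},\qquad \pi_j=u_j^TM_j^+u_j,$$

where $M_j^+$ is the Moore–Penrose inverse and $\pi_1=0$. Each of these probabilities involves at most $2m+3$ components. We write $\|\cdot\|$ for the $L^2$ norm.

**Theorem 2.1** *For every random vector $\xi$,*

$$\pi_{r+1}\le1-F(z)\le\sum_{j=1}^r\big(P(A_j)-\pi_j\big).\tag{2.3}$$

*If each $\mathbf 1_{O_j}$, $j\le r$, is within $L^2$ distance $\delta$ of a linear combination of indicators of $m$-boxes, then the two bounds differ by at most $(r+1)r^2\delta^2$.*

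**Proof of Theorem 2.1:** A linear combination $g$ of the indicators of the events in $\mathcal R_j$ vanishes on $O_j$. Hence $(1-g)^2=\mathbf 1_{O_j}+(1-\mathbf 1_{O_j}-g)^2$. By the least squares formula,

$$P(A_j)-\pi_j=\min_g\mathbb E\big[\mathbf 1_{A_j}(1-g)^2\big]=P(A_j\cap O_j)+e_j,$$

where $e_j=\min_g\mathbb E[\mathbf 1_{A_j}(1-\mathbf 1_{O_j}-g)^2]\ge0$. Since $\sum_{j\le r}P(A_j\cap O_j)=1-F(z)$ and $P(O_{r+1})=F(z)$, we obtain (2.3). The difference of the bounds is $e_1+\cdots+e_{r+1}$.

Let $g_i$ be the assumed approximation of $\mathbf 1_{O_i}$. We have $1-\mathbf 1_{O_j}=\sum_{i<j}\mathbf 1_{A_i}\mathbf 1_{O_i}$, so the choice $g=\sum_{i<j}\mathbf 1_{A_i}g_i$ gives $e_j\le r^2\delta^2$. $\square$

For $m=0$ the lower bound in (2.3) is that of Gallot (1966) and Kounias (1968). If each $\mathcal R_j$ is reduced to a single event $A_i$, then the upper bound is Hunter's (1976) bound for the resulting spanning tree. The passage from mean square approximation to one-sided bounds in the proof is the device of Bazzi (2009) and Razborov (2009) for Boolean formulas.

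Every feasible solution of (2.2) comes from a random vector, to which Theorem 2.1 applies. Therefore, if $k\ge2m+3$, the bounds for $F(z)$ given by (2.2) are at least as good as those given by (2.3).

## 3 The Probability of the Boundary Layer of a Polyhedron

Let $X$ be $\kappa$-regular, with distribution $\mu$. We need three standard facts.

(a) For every vector $u$,

$$\mathbb Ee^{u^TX}\le e^{|u|^2/2},\qquad \mathbb Ee^{u^T\nabla V(X)}\le e^{\kappa|u|^2/2}.$$

The first inequality holds because $\mu$ and all its exponential tilts have covariance at most $I$ (Brascamp and Lieb (1976)). For the second, exponentiate and integrate the inequality $-V(x)+u^T\nabla V(x)\le-V(x-u)+\kappa|u|^2/2$.

(b) If $|a|=1$, then the density of $a^TX$ is at most $\sqrt{\kappa/2\pi}$. Indeed, on a line parallel to $a$, the conditional density $e^{-v}$ with mode $u_0$ satisfies $v(u)\le v(u_0)+\kappa(u-u_0)^2/2$.

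(c) We have $P(a^TX\ge0)\ge1/e$, as for every centered logconcave variable (see Lovász and Vempala (2007)).

From now on let $L=\lceil\log2r\rceil$, so that $L\ge2$.

Nazarov (2003) bounded the Gaussian perimeter of convex sets by means of outer normals; for polyhedra see Klivans, O'Donnell and Servedio (2008). We use outer normals too, but we need a bound relative to the probability of the polyhedron, which may be very small.

**Theorem 3.1** *Let $a_1,\ldots,a_n$ be unit vectors, $n\le r$, and let*

$$Q(t)=\{x\mid a_i^Tx\le\beta_i-t,\ i=1,\ldots,n\}.$$

*Suppose that $P(a_i^TX>\beta_i)\le0.1$ for every $i$, and that $\mu(Q(0))\ge e^{-K}$, where $K\ge1$. Then*

$$\mu(Q(t))\ge0.95\,\mu(Q(0))\qquad\text{for }t=\frac1{120000\,\kappa LK}.\tag{3.1}$$

**Proof of Theorem 3.1:** By (b) and (c),

$$\beta_i\ge(e^{-1}-0.1)\sqrt{2\pi/\kappa}\ge\frac2{3\sqrt\kappa}.$$

Put $\delta=1/(300\kappa L)$, so that $\beta_i-\delta\ge1/(3\sqrt\kappa)$. For any $x$, let $y$ be the point of $Q(\delta)$ nearest to $x$, and let $w=x-y$. Let $J(x)$ be the set of constraints of $Q(\delta)$ that are active at $y$. Let $H(x)$ be the span of the vectors $a_i$, $i\in J(x)$, and let $j=j(x)$ be its dimension. Orthogonal projection onto a subspace $H$ is designated by $\Pi_H$. We proceed in four steps.

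(1) We have $w=\sum_{i\in J(x)}\lambda_ia_i$ with $\lambda_i\ge0$. If $x\in Q(0)$, then $a_i^Tw\le\delta$ for $i\in J(x)$. Therefore

$$|w|^2\le\delta\sum\lambda_i\le3\sqrt\kappa\,\delta\sum\lambda_i(\beta_i-\delta)=3\sqrt\kappa\,\delta\,w^Ty\le3\sqrt\kappa\,\delta\,w^Tx.$$

Since $w\in H(x)$, it follows that

$$|w|\le\frac{|\Pi_{H(x)}x|}{100\sqrt\kappa\,L},\qquad x\in Q(0).\tag{3.2}$$

(2) For $\lambda>0$ let $\Psi_\lambda(x)=y+\lambda w$. The point of $Q(\delta)$ nearest to $\Psi_\lambda(x)$ is again $y$, so $\Psi_\lambda$ is a bijection. On each of the finitely many sets where $J(x)$ is constant, it is affine with determinant $\lambda^j$. Hence for every Borel set $S$,

$$\mu(\Psi_\lambda(S))=\int_S\lambda^{j(x)}e^{V(x)-V(\Psi_\lambda(x))}\,d\mu(x).\tag{3.3}$$

Take $\lambda=2$ and the whole space for $S$. By Markov's inequality, outside a set of probability at most $e^{-K-3}$ we have

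$$j\log2\le K+3+V(x+w)-V(x).\tag{3.4}$$

(3) Let $Z$ be either $X$ or $\nabla V(X)/\sqrt\kappa$. If $H$ is a fixed subspace of dimension $j$ and $G$ is an independent standard normal vector in $H$, then (a) gives

$$\mathbb Ee^{|\Pi_HZ|^2/4}=\mathbb Ee^{G^TZ/\sqrt2}\le\mathbb Ee^{|G|^2/4}=2^{j/2}.$$

With $\rho_j^2=4(2jL+K+3)$ we obtain

$$P(|\Pi_HZ|>\rho_j)\le2^{j/2}(2r)^{-2j}e^{-K-3}.$$

At most $r^j$ subspaces of dimension $j$ are spanned by vectors $a_i$. Summing over these and over $j\ge1$, we see that outside a set of probability at most $2e^{-K-3}$,

$$|\Pi_{H(x)}x|\le\rho_j,\qquad|\Pi_{H(x)}\nabla V(x)|\le\sqrt\kappa\,\rho_j.\tag{3.5}$$

(4) Let $S$ be the set of points of $Q(0)$ that satisfy (3.4) and (3.5). Then $\mu(S)\ge(1-3e^{-3})e^{-K}\ge e^{-K}/2$. For $x\in S$ and $|\tau|\le1$, relations (3.2) and (3.5) give

$$V(x+\tau w)-V(x)\le|w^T\nabla V(x)|+\frac\kappa2|w|^2\le\frac{\rho_j^2}{50L}\le0.16j+0.08(K+3).\tag{3.6}$$

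Taking $\tau=1$ and using (3.4), we get $j\le2.1(K+3)$ on $S$. Taking $\tau=-1/2$, we see that for $\lambda=1/2$ the integrand in (3.3) is at least $e^{-2(K+3)}$ on $S$.

For $x\in S$, the point $\Psi_{1/2}(x)$ is the midpoint of $x\in Q(0)$ and $y\in Q(\delta)$, so it lies in $Q(\delta/2)$. Consequently

$$\mu(Q(\delta/2))\ge\tfrac12e^{-3K-6}\ge e^{-10K}.$$

The measure $\mu$ is logconcave (Prékopa (1973)). Thus for $0\le\tau\le1$,

$$\mu(Q(\tau\delta/2))\ge\mu(Q(0))^{1-\tau}\mu(Q(\delta/2))^\tau\ge\mu(Q(0))e^{-10K\tau}.$$

The choice $\tau=1/(200K)$ proves (3.1). $\square$

## 4 Approximation by Functions of a Few Components

We first treat nondegenerate vectors. For $0<\sigma\le1$ we write $\xi\in\mathcal L(\kappa,\sigma)$ if, in (1.2), the nonzero vectors $a_i$ satisfy $|a_i|^2\le2$ and have Gram matrix at least $\sigma^2I$.

Both $\mathcal L(\kappa)$ and $\mathcal L(\kappa,\sigma)$ are closed under conditioning on the value of a component $\xi_i$. If $a_i=0$, nothing changes. Otherwise $V$ is restricted to a hyperplane, the vectors $a_l$ are projected onto $a_i^\perp$, and the Gram matrix is replaced by a Schur complement. The component $\xi_i$ is kept as a constant.

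For a square integrable function $h$ of $\xi$, define

$$\Delta_m(h)=\sum_{i_1,\ldots,i_m=1}^r\mathbb E\,\big|\mathbb E[h\mid\xi_{i_1},\ldots,\xi_{i_m}]\big|.$$

This quantity is nondecreasing in $m$. Let $F_i$ be the distribution function of $\xi_i$, and let $\Delta^{i,u}_m$ be the same quantity under the condition $\xi_i=u$. Then

$$\sum_{i=1}^r\int\Delta_m^{i,u}(h)\,dF_i(u)=\Delta_{m+1}(h).\tag{4.1}$$

Fix an integer $K\ge L$ and put

$$t=\frac1{120000\,\kappa LK},\qquad s=\frac{t^2}{24K},\qquad d=\lceil8K/s\rceil.\tag{4.2}$$

Let $G$ be an independent standard normal vector in the space of $X$, and let $\gamma_i=a_i^TG$.

**Lemma 4.1** *There is a number $B\le(2\kappa rd/\sigma)^{Cd}$, depending only on $\kappa,r,K,\sigma$, with the following property. If $\xi\in\mathcal L(\kappa,\sigma)$, $z\in\mathbb R^r$ and $\psi(x)=P(x+\sqrt s\,\gamma\le z)$, then for every square integrable function $h$ of $\xi$,*

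$$|\mathbb E[h\psi(\xi)]|\le2e^{-2K}\|h\|+B\Delta_d(h).$$

**Proof of Lemma 4.1:** Let $Y$ be the projection of $X$ onto the span of the $a_i$, written in orthonormal coordinates. Its dimension $n$ is at most $r$, and the case $n=0$ is trivial. Let $q(Y)$ be the orthogonal projection of $\psi(\xi)$ onto the polynomials in $Y$ of degree at most $d$. Then $\|q\|\le1$.

(1) We show that the residual $\varphi=\psi(\xi)-q(Y)$ satisfies

$$\|\varphi\|\le(1+s)^{-(d+1)/2}\le e^{-2K}.\tag{4.3}$$

In the normal case this follows from the Hermite expansion. In general we use two known results. Call a density $\lambda$-strongly logconcave if its product with $e^{\lambda|y|^2/2}$ is logconcave.

- Bizeul and Klartag (2026, Theorem 1.1), after rescaling: under such a density, the squared $L^2$ distance of a function $f\in H^1$ from the polynomials of degree at most $d$ is at most $\mathbb E|\nabla f|^2/(\lambda(d+1))$.
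- Klartag and Putterman (2023, Proposition 2.3): let $Y$ be strongly logconcave, let $\varphi$ be a function of $Y$ of polynomial growth, and let $Y_v=Y+\sqrt v\,G'$ with an independent standard normal $G'$. Then the functions $\varphi_v(y)=\mathbb E[\varphi\mid Y_v=y]$ are smooth for $v>0$, and
$$\frac d{dv}\mathbb E\varphi_v(Y_v)^2=-\mathbb E|\nabla\varphi_v(Y_v)|^2.$$

By Prékopa's (1973) theorem on marginals, $Y$ is $1$-strongly logconcave and $Y_v$ is $(1+v)^{-1}$-strongly logconcave. Convolution with a normal density preserves the degree of a polynomial, so $\varphi_v(Y_v)$ is orthogonal to the polynomials in $Y_v$ of degree at most $d$. The two results give

$$\frac d{dv}\|\varphi_v(Y_v)\|^2\le-\frac{d+1}{1+v}\|\varphi_v(Y_v)\|^2.$$

Since $\|\varphi_v(Y_v)\|\le\|\varphi\|$ for all $v>0$, we get $\|\varphi_s(Y_s)\|\le(1+s)^{-(d+1)/2}\|\varphi\|$. Now $\psi(\xi)=\mathbb E[f(Y_s)\mid Y]$ for an indicator function $f$. Hence

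$$\|\varphi\|^2=\mathbb E[\varphi\psi(\xi)]=\mathbb E[\varphi_s(Y_s)f(Y_s)]\le\|\varphi_s(Y_s)\|,$$

which proves the first inequality in (4.3). The second follows from $\log(1+s)\ge s/2$.

(2) We bound the coefficients of $q$. The Cauchy–Schwarz inequality and the relation $V(x)+V(x-2v)-2V(x-v)\le\kappa|v|^2$ give

$$\mathbb E|q(Y+v)|\le e^{\kappa|v|^2/2}\|q\|.$$

Let $U$ be independent and uniform on $[-1,1]^n$, and let $\tau=(\kappa r)^{-1/2}$. Then $\mathbb E|q(Y+\tau U)|\le2$, and $\mathbb E|Y|^2\le r$. By Markov's inequality there is a point $y^0$ with

$$|y^0|^2\le4r,\qquad\mathbb E|q(y^0+\tau U)|\le8.$$

Expand $q(y^0+\tau u)$ in products of Legendre polynomials. There are at most $(r+1)^d$ terms, and each coefficient is at most $8\cdot3^d$ in absolute value. The absolute values of the coefficients of the Legendre polynomial of degree $k$ add up to at most $3^k$, by the three-term recurrence.

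Put $\zeta_i=a_i^TX$. By the assumption on the Gram matrix, each coordinate of $Y$ is a linear combination of the $\zeta_i$ whose coefficients have absolute sum at most $\sqrt r/\sigma$. Substituting $u=(Y-y^0)/\tau$, we obtain

$$q(Y)=\sum_{|\alpha|\le d}q_\alpha\zeta^\alpha,\qquad\sum_\alpha|q_\alpha|\le B_0:=8\big(27r(r+1)\sqrt\kappa/\sigma\big)^d.$$

(3) By (a), $\mathbb E\zeta^{4\alpha}\le(Cd)^{2d}$. Replacing $\zeta^\alpha$ by zero where $|\zeta^\alpha|>M$ therefore changes it by at most $(Cd)^d/M$ in norm. Take $M=B_0(Cd)^de^{2K}$, so that the total change in $q(Y)$ is at most $e^{-2K}$.

Each truncated monomial is bounded by $M$ and depends on at most $d$ components of $\xi$. Its inner product with $h$ is thus at most $M\Delta_d(h)$ in absolute value. The lemma follows with $B=B_0M$. $\square$

The next theorem is the central step. If one inequality is likely to fail, we condition on its variable. If none is, we separate a smooth part of the indicator, covered by Lemma 4.1, and cut the remaining boundary layer into $r$ pieces. After conditioning on one variable, each piece is again an event of the form $\xi\le z$. Progress is measured by a power of the probability with exponent slightly below $1$. This power decreases under the first operation, while cutting an event into $r$ pieces increases the total by a factor of at most $e$. The argument plays the role that Håstad's (1986) switching lemma has for Boolean formulas.

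**Theorem 4.2** *Let $\theta=1-1/L$ and $\omega_k=\exp\big((L-k)/(20L)\big)$. Let $\xi\in\mathcal L(\kappa,\sigma)$, $z\in\mathbb R^r$ and $O=\{\xi\le z\}$. Then for every square integrable function $h$ of $\xi$ and every integer $0\le k\le K$,*

$$|\mathbb E[h\mathbf 1_O]|\le\omega_kP(O)^{\theta/2}\|h\mathbf 1_O\|+e^{k-2K}\|h\|+kB\Delta_{d+k}(h).\tag{4.4}$$

**Proof of Theorem 4.2:** We use induction on $k$, simultaneously for all $\xi$, $z$ and $h$.

If $k\le L$ or $P(O)\le e^{-K}$, then $P(O)^{1/2}\le\omega_kP(O)^{\theta/2}$, and (4.4) follows from the Cauchy–Schwarz inequality. Suppose that $k>L$ and $P(O)>e^{-K}$.

We use the induction hypothesis in the following form. Let $S$ be an event which, under each condition $\xi_i=u$, is either empty or of the form $\xi\le z'$. Apply (4.4) with an index $l<k$ to the conditional distributions, and integrate. The Cauchy–Schwarz inequality gives

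$$\begin{aligned}|\mathbb E[h\mathbf 1_S]|\le{}&\omega_l\Big(\int P(S\mid\xi_i=u)^\theta dF_i(u)\Big)^{1/2}\|h\mathbf 1_S\|\\&+e^{l-2K}\|h\|+lB\int\Delta^{i,u}_{d+l}(h)\,dF_i(u).\end{aligned}\tag{4.5}$$

There are two cases.

(1) Suppose that $P(\xi_i\le z_i)<0.9$ for some $i$. The probability $P(O\mid\xi_i=u)$ vanishes for $u>z_i$. By Hölder's inequality,

$$\int P(O\mid\xi_i=u)^\theta dF_i(u)\le0.9^{1/L}P(O)^\theta\le e^{-1/(10L)}P(O)^\theta.$$

Use (4.5) with $S=O$ and $l=k-1$. Since $\omega_{k-1}e^{-1/(20L)}=\omega_k$, relation (4.4) follows with the help of (4.1).

(2) Suppose that $P(\xi_i>z_i)\le0.1$ for all $i$. The constant components then satisfy their inequalities. Theorem 3.1, applied to the other components, gives

$$P(\xi_i\le z_i-t|a_i|,\ i=1,\ldots,r)\ge0.95\,P(O).\tag{4.6}$$

Put

$$z_i'=z_i-\tfrac12t|a_i|-\sqrt s\,\gamma_i,\qquad O'=\{\xi\le z'\}.$$

The average of $\mathbf 1_{O'}$ over $G$ is a function $\psi(\xi)$ of the kind treated in Lemma 4.1. Writing $\mathbb E_G$ for this average and $\mathbb E$ for expectation with $G$ fixed, we have

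$$\mathbb E[h\mathbf 1_O]=\mathbb E[h\psi(\xi)]+\mathbb E_G\,\mathbb E[h(\mathbf 1_O-\mathbf 1_{O'})].\tag{4.7}$$

Call $G$ admissible if $\sqrt s\,|\gamma_i|\le t|a_i|/2$ for all $i$. The other values of $G$ have probability at most $2re^{-t^2/(8s)}=2re^{-3K}\le e^{-2K}$. They contribute at most $e^{-2K}\|h\|$ to (4.7).

Fix an admissible $G$. Then $O'\subset O$, and $P(O\setminus O')\le P(O)/20$ by (4.6). The event $O\setminus O'$ is the disjoint union of the events

$$S_i=O\cap\{\xi_j\le z_j'\text{ for }j<i\}\cap\{\xi_i>z_i'\},\qquad i=1,\ldots,r.$$

Apply (4.5) to $S_i$, conditioning on $\xi_i$, with $l=k-L$. By Jensen's inequality, the first integral in (4.5) is at most $P(S_i)^\theta$. Since $\theta\ge1/2$,

$$\sum_iP(S_i)^\theta\le r^{1/L}\Big(\frac{P(O)}{20}\Big)^\theta\le\frac e{\sqrt{20}}P(O)^\theta\le e^{-1/10}P(O)^\theta.$$

We also have $\sum_i\|h\mathbf 1_{S_i}\|^2\le\|h\mathbf 1_O\|^2$, $\omega_{k-L}=e^{1/20}\omega_k$ and $re^{-L}\le1/2$. Summing over $i$ and using the Cauchy–Schwarz inequality and (4.1), we get

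$$|\mathbb E[h\mathbf 1_{O\setminus O'}]|\le\omega_kP(O)^{\theta/2}\|h\mathbf 1_O\|+\tfrac12e^{k-2K}\|h\|+(k-L)B\Delta_{d+k}(h).$$

By Lemma 4.1, the first term of (4.7) and the inadmissible values of $G$ together add at most $3e^{-2K}\|h\|+B\Delta_d(h)$. As $k\ge3$, we have $3\le e^k/2$, and (4.4) follows. $\square$

We now remove the nondegeneracy assumption and pass to boxes. Call $\xi\in\mathcal L(\kappa)$ *standardized* if $\mathbb E\xi_i=0$ and $|a_i|=1$ for all $i$. This can always be achieved by deleting constant components and translating and rescaling the others. For $\kappa=1$ it means that the components are standard normal.

**Theorem 4.3** *Let $\xi\in\mathcal L(\kappa)$ be standardized and let $0<\varepsilon\le1/2$. There is an integer*

$$m\le C\kappa^2\log^6r\,\log^4(1/\varepsilon)$$

*such that, for every $N\ge(\kappa r/\varepsilon)^{Cm}$ and every $z$, the indicator of $\{\xi\le z\}$ is within $L^2$ distance $5\varepsilon$ of a linear combination of indicators of $m$-boxes. Some of the $z_i$ may be $+\infty$.*

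**Proof of Theorem 4.3:** The linear combinations in question form a finite dimensional space, so by passing to a limit it suffices to treat finite $z$. Put

$$K=L\lceil1+20\log(1/\varepsilon)\rceil,\qquad m=d+K,\qquad\sigma=\frac{\varepsilon^2}{r\sqrt\kappa}.$$

By (4.2), $m\le C\kappa^2L^2K^4$, which is the asserted bound.

(1) Let $W$ be an independent standard normal vector in $\mathbb R^r$. Since $(X,W)$ is $\kappa$-regular, $\xi'=\xi+\sigma W$ belongs to $\mathcal L(\kappa,\sigma)$. Let $O=\{\xi'\le z\}$. Theorem 4.2 with $k=K$ gives, for all square integrable functions $h$ of $\xi'$,

$$\mathbb E[h\mathbf 1_O]\le2\varepsilon\|h\|+KB\Delta_m(h).\tag{4.8}$$

Let $\mathcal G$ be the convex set of the sums

$$g(\xi')=\sum_{i_1,\ldots,i_m=1}^r g_{i_1\ldots i_m}(\xi'_{i_1},\ldots,\xi'_{i_m}),\qquad|g_{i_1\ldots i_m}|\le KB.$$

We have $\sup_{g\in\mathcal G}\mathbb E[hg]=KB\Delta_m(h)$. Let $g^*$ be the point of the closure of $\mathcal G$ nearest to $\mathbf 1_O$, and take $h=\mathbf 1_O-g^*$. For this $h$ the supremum equals $\mathbb E[hg^*]$, so (4.8) gives $\|h\|^2\le2\varepsilon\|h\|$. Hence some $g\in\mathcal G$ satisfies $\|g(\xi')-\mathbf 1_O\|\le3\varepsilon$.

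(2) By (b), the events $O$ and $\{\xi\le z\}$ differ with probability at most $r\sigma\sqrt\kappa=\varepsilon^2$. Put $\tilde g(x)=\mathbb Eg(x+\sigma W)$. Taking conditional expectation given $\xi$, we obtain

$$\|\tilde g(\xi)-\mathbf 1_{\{\xi\le z\}}\|\le4\varepsilon.$$

The function $\tilde g$ is again a sum of functions of at most $m$ variables. It is bounded by $B_1=r^mKB$, and its partial derivatives are bounded by $B_1/\sigma$.

(3) Replace each argument of $\tilde g$ by a fixed point of its cell. This produces a linear combination of indicators of $m$-boxes. Since $P(\max_i|\xi_i|\ge N)\le r/N^2$, the change in norm is at most

$$\frac{rB_1}{\sigma N}+\frac{2B_1\sqrt r}N.$$

This is at most $\varepsilon$ if $N\ge3rB_1/(\sigma\varepsilon)$. By the bound on $B$ in Lemma 4.1, the last quantity is at most $(\kappa r/\varepsilon)^{Cm}$. $\square$

## 5 Accuracy of the Bounds

With a sufficiently large absolute constant $C_0$, put

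$$m_0(\varepsilon)=\big\lceil C_0\kappa^2\log^6r\,\log^4(r/\varepsilon)\big\rceil.$$

**Theorem 5.1** *Let $\xi\in\mathcal L(\kappa)$ be standardized, let $0<\varepsilon\le1/2$, and let $N\ge(\kappa r/\varepsilon)^{m_0(\varepsilon)}$. If $m\ge m_0(\varepsilon)$, then for every $z$ the two bounds in (2.3) differ by at most $\varepsilon$. The same holds for the two optimum values of problem (2.2), if $k\ge2m_0(\varepsilon)+3$.*

**Proof of Theorem 5.1:** Apply Theorem 4.3 to the events $O_j$, with $\varepsilon/(10r^2)$ in place of $\varepsilon$. If $C_0$ is large enough, our $m$ and $N$ are at least as large as that theorem requires. Theorem 2.1 then applies with $\delta=\varepsilon/(2r^2)$, and $(r+1)r^2\delta^2\le\varepsilon$. The assertion on (2.2) follows from the last paragraph of Section 2. $\square$

**Theorem 5.2** *There is an absolute constant $C_1$ with the following property. Let $\xi\in\mathcal L(\kappa)$ have $r\ge2$ components, let $0<\varepsilon\le1/2$, and let*

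$$m\ge C_1\kappa^2\log^6r\,\log^4(r/\varepsilon).\tag{5.1}$$

*Then for every $\eta\in\mathcal M_m$ and every $z\in\mathbb R^r$,*

$$|P(\eta\le z)-F(z)|\le\varepsilon\,(1-F(z)).\tag{5.2}$$

*In particular, this holds with $\kappa=1$ for every normal vector $\xi$.*

**Proof of Theorem 5.2:** Let $m_1=2m_0(\varepsilon/r)+3$, and choose $C_1$ so that (5.1) implies $m\ge m_1+1$.

(1) Consider a vector in $\mathcal L(\kappa)$ with at most $r$ components, and another vector with the same marginals up to order $m_1$. We claim that their distribution functions differ by at most $\varepsilon/r$.

We may delete constant components and standardize the first vector, applying the same changes to the second. If fewer than two components remain, the claim is trivial. Otherwise the bounds (2.3), formed with $m_0(\varepsilon/r)$-boxes, are valid for both vectors and have the same values for both. By Theorem 5.1 they differ by at most $\varepsilon/r$ when $N$ is large.

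(2) Classifying by the first violated inequality, we have

$$1-P(\eta\le z)=\sum_{j=1}^r\int_{u>z_j}P(\eta_i\le z_i\text{ for }i<j\mid\eta_j=u)\,dF_j(u),$$

and the same formula holds for $\xi$. For $F_j$-almost every $u$, the conditional distributions of $\eta$ given $\eta_j=u$ and of $\xi$ given $\xi_j=u$ have the same marginals up to order $m-1\ge m_1$. The conditional distribution of $(\xi_1,\ldots,\xi_{j-1})$ belongs to $\mathcal L(\kappa)$, whatever the value of $u$. By step (1),

$$|P(\eta\le z)-F(z)|\le\frac\varepsilon r\sum_{j=1}^rP(\xi_j>z_j)\le\varepsilon\,(1-F(z)).\qquad\square$$

Relation (5.2) is unchanged by continuous, strictly increasing transformations of the individual components. It therefore covers, for example, all multivariate lognormal distributions. Two-sided constraints are covered by applying the theorem to $(\xi,-\xi)$. If $T$ is also random and $(T,\xi)$ is jointly normal, the theorem applies to $\xi-Tx$ for every $x$, and the required data are the joint distributions of at most $m$ rows.

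## 6 The Use of the Bounds in the Stochastic Programming Problem

Let $\phi$ be the infimum in problem (1.1). Let $\phi^l$ and $\phi^u$ be the infima obtained when $F$ is replaced by $\underline F_m$ and $\overline F_m$, respectively. Then $\phi^u\le\phi\le\phi^l$. This corresponds to the chain of inequalities (4.3) in Prékopa (1998), and we can now estimate the distance between its two ends.

**Theorem 6.1** *Let $\xi\in\mathcal L(\kappa)$ and $0<\varepsilon\le p/4$, and let $m$ satisfy (5.1). Suppose that $\phi^u$ is finite and that some $x^0\ge0$ satisfies $Ax^0=b$ and $F(Tx^0)\ge(1+p)/2$. Then*

$$\phi^l-\phi^u\le\frac{4\varepsilon}p\,(c^Tx^0-\phi^u).$$

**Proof of Theorem 6.1:** Since $F$ is logconcave, the function $g(x)=1/F(Tx)-1$ is convex, with the value $+\infty$ allowed. Theorem 5.2 gives the implications

$$\overline F_m(Tx)\ge p\ \Longrightarrow\ g(x)\le\frac{1-p}{p-\varepsilon},\qquad g(x)\le\frac{1-p}{p+\varepsilon}\ \Longrightarrow\ \underline F_m(Tx)\ge p.\tag{6.1}$$

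Also $g(x^0)\le(1-p)/(2p)$. Put $\lambda=\varepsilon/p$, and let $x$ be feasible for the problem with $\overline F_m$. The point $x'=(1-4\lambda)x+4\lambda x^0$ satisfies

$$g(x')\le\frac{1-p}p\Big(\frac{1-4\lambda}{1-\lambda}+2\lambda\Big)\le\frac{1-p}p(1-\lambda)\le\frac{1-p}{p+\varepsilon}.$$

Thus $x'$ is feasible for the problem with $\underline F_m$, and $\phi^l\le(1-4\lambda)c^Tx+4\lambda c^Tx^0$. Taking the infimum over $x$ proves the theorem. $\square$

Prékopa (1998) pointed out that his approximate problems are in general not convex. We do not assert convexity of ours. By (6.1), however, both feasible sets lie between the convex feasible sets of (1.1) with the risks $(1-p)/(1+\varepsilon)$ and $(1-p)/(1-\varepsilon)$.

The dependence on $\varepsilon$ in (5.1) is best possible up to the exponent of the logarithm. Let $\xi$ be standard normal in $\mathbb R^{m+1}$, and obtain the density of $\eta$ by multiplying that of $\xi$ by $1+\prod_i\operatorname{sign}(-x_i)$. Then $\eta\in\mathcal M_m$, while $P(\eta\le0)-P(\xi\le0)=2^{-m-1}$. So an order below $r$ that guarantees error $\varepsilon$ must be at least $\log_2(1/\varepsilon)-1$.

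We do not know the smallest possible exponents in (5.1), or whether the dependence on $r$ is needed. Our results require the additional levels $\Gamma$ and make no assertion about the Boolean scheme with the single level $z_i$ for each component. They also leave open whether a polylogarithmic order suffices for every logconcave distribution, since both bounds on $\nabla^2V$ are used in the proof.
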